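# The price of constant multipliers in relaxations of cone-convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Jeyakumar relax a cone-convex polynomial program by giving the constraints constant multipliers in place of sums of squares. We determine the worst-case cost of this restriction for quartic programs, in terms of the dimension and an averaged condition number $\kappa$ of the Lagrangian. Given $0\le v_0\le\dots\le v_r=1$ and $\epsilon>0$, we construct, for all large $n$ and $\kappa$, a strictly feasible convex quartic program in $n+1$ variables with optimal value $1$. For each $s\le r$, constraint multipliers of degree $2s$ give a bound in $[v_s,v_s+\epsilon]$ at every order from $\max\{4,2s+2\}$ to $c(r,\epsilon)n\sqrt\kappa$. In particular, quadratic multipliers can be exact at order four while constant ones make almost no progress up to an order proportional to $n\sqrt\kappa$. Conversely, constant multipliers are exact at order $O(n\sqrt\kappa)$ for every cone-convex quartic program with a coercive objective, a Karush–Kuhn–Tucker multiplier and condition number at most $\kappa$.

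*Keywords:* Cone-convex polynomial program; Conic linear programming relaxation; Multiplier degree; Degree lower bound; Finite convergence

## 1. Introduction

We study the program

$$f^*:=\inf_{x\in\mathbb R^n}\{f(x)\mid G(x)\in-K\},\tag{P}$$

in which $f$ is a coercive convex polynomial, $K\subset\mathbb R^m$ is a closed convex cone and $G$ is a $K$-convex polynomial map. Thus $\langle\lambda,G\rangle$ is convex for each $\lambda$ in the dual cone $K^*$. For a polynomial $g$, put

$$\mathbf Q_k(g):=\{\sigma_0+\sigma_1g\mid \sigma_0,\sigma_1\text{ are sums of squares (SOS)},\ \deg\sigma_0\le k,\ \deg(\sigma_1g)\le k\}.$$

Let $\tau$ be at least the value of $f$ at some feasible point, and let $\mathbf M_k:=\mathbf Q_k(\tau-f)$. Chuong and Jeyakumar [5] introduced the relaxation of order $k$,

$$f_k^*:=\sup\{t\mid f+\langle\lambda,G\rangle-t\in\mathbf M_k,\ \lambda\in K^*\}.\tag{P$_k$}$$

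They proved that $f_k^*\to f^*$, with finite convergence under a further qualification condition.

For $K=\mathbb R^m_+$, the earlier hierarchy of Jeyakumar, Pham and Li [12] gives each constraint an SOS multiplier. The prospect of smaller semidefinite programs is the advantage put forward in [5] for constant multipliers. To compare the two schemes we use the intermediate values

$$f_{s,k}^*:=\sup\Big\{t\ \Big|\ f+\sum_j\lambda_jG_j-t\in\mathbf M_k,\ \lambda_j\text{ SOS},\ \deg\lambda_j\le2s\Big\},$$

so that $f^*_{0,k}=f_k^*$.

Convex duality suggests that $s$ should hardly matter, and for SOS-convex data satisfying Slater's condition it does not [13]. We show that for convex quartic data the dependence on $s$ can follow any prescribed finite nondecreasing sequence, to any accuracy. This persists up to an order proportional to $n\sqrt\kappa$, where $\kappa$ is defined in Section 3. Hence no fixed multiplier degree can be substituted for the next one without an exponential loss in size. We also show that the range is optimal: for quartic programs over any cone, (P$_k$) is exact once $k\ge Cn\sqrt\kappa$.

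The closest earlier lower bound is due to de Klerk and Laurent [6]. They showed that the exact order of Lasserre's hierarchy on convex programs is not bounded in terms of the dimension and the degrees. Their argument uses Blekherman's convex forms that are not SOS [2], of which Saunderson [15] later gave an explicit example. A univariate nonconvex family with unbounded exact order appears in [10]. These examples obstruct unrestricted multipliers, so they do not separate [5] from [12].

More recently, sharp rates as $k\to\infty$ for a fixed program were announced in [3], and Huang [11] bounded the exact order of general programs in terms of quantitative optimality parameters. Both allow unrestricted multipliers. We know of no earlier separation by multiplier degree for convex programs, and no matching bounds on the exact order of (P$_k$) in dimension and conditioning.

Section 2 constructs the convex form underlying our examples. Section 3 proves the lower bounds, including one for a single constraint. Section 4 proves the matching upper bound, which we establish only for data of degree at most four.

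Throughout, $C$ denotes an absolute constant and $C_D$ a constant depending only on $D$; both may change from line to line. We may average certificates of bounded degree, because the mean of an integrable random element of a finite-dimensional convex cone lies in that cone.

## 2. A convex quartic form with negative pseudo-moments

We need a convex form that low-degree certificates treat like a negative multiple of $\|x\|^4$. The starting point is the following theorem of Grigoriev and Schoenebeck.

**Lemma 2.1** (*Random Parity Equations [8,16]*). *Fix $\Delta\in\mathbb N$. Draw independently $\Delta N$ uniform triples $e=(i,j,l)$ of distinct indices in $\{1,\dots,N\}$, and uniform signs $a_e$. There is $c(\Delta)>0$ such that, with probability tending to one as $N\to\infty$, some linear functional $\mathcal E_0$ on functions of $\zeta\in\{\pm1\}^N$ has $\mathcal E_0[1]=1$, takes values in $[-1,1]$ on monomials, and satisfies*

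$$\mathcal E_0[a_e\zeta_i\zeta_j\zeta_l\,g^2]=\mathcal E_0[g^2]\ge0\quad\text{for all drawn } e\text{ and all } g \text{ with }\deg g\le c(\Delta)N.$$

**Lemma 2.2** (*A Convex Form That Appears Negative*). *Let $C_0:=2000$. There is $c_0\in(0,1)$ such that, for all large $n$, there exist a convex quartic form $p$ on $\mathbb R^n$, a finite set $\Xi$ of unit vectors and a linear functional $\mathcal E$ on functions of $\xi\in\Xi$ with the following properties.*

(a) *$p+C_0\|x\|^4$ is SOS.*

(b) *$\frac1n\sum_{i=1}^n\nabla^2p(e_i)\preceq C_0I$, where $e_1,\dots,e_n$ is the standard basis.*

(c) *$\mathcal E[1]=1$, and $|\mathcal E[g]|\le2^n\max_\Xi|g|$ for all $g$.*

(d) *If $\deg g\le c_0n$, then $\mathcal E[g^2]\ge36^{-n}\max_\Xi g^2$ and $\mathcal E[pg^2]\le-\mathcal E[g^2]$.*

**Proof.** Put $N:=n-1$, $\eta:=144^{-2}$ and $T:=60/\eta$. Take a large absolute constant $\Delta$ with $4T^3\Delta^{-1/2}\le\sqrt\eta$, and draw triples and signs as in Lemma 2.1.

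*Step 1: choice of the triples.* By Hoeffding's inequality, except with probability $2^N\mathrm e^{-2N}$, every index set $A$ meets at most a fraction $3|A|/N+\Delta^{-1/2}$ of the triples. We also require:

$$\text{if }|A|\le\eta N/30,\text{ at most }\eta\Delta|A|\text{ triples have two or more indices in }A.\tag{2.1}$$

For $|A|=a$, a triple has two or more indices in $A$ with probability at most $3(a/N)^2$. So (2.1) fails with probability at most

$$\sum_{1\le a\le\eta N/30}\Big(\frac{\mathrm eN}a\Big)^a\Big(\frac{3\mathrm ea}{\eta N}\Big)^{\eta\Delta a}\le\sum_{a\ge1}\Big(\frac{3\mathrm e^2}{\eta}\,3^{1-\eta\Delta}\Big)^a\le\frac1{10}.$$

At most $N/10$ indices lie in more than $30\Delta$ triples. Delete every triple containing such an index. At least $\Delta N/2$ triples remain, and each index lies in at most a fraction $60/N$ of them.

Let $\operatorname{av}$ denote the average over the remaining triples $e$ and the six orderings $(i,j,l)$ of each. Define the symmetric trilinear form

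$$Q(z,z',z''):=\operatorname{av}\,a_ez_iz'_jz''_l.$$

The deletion does not involve the signs. Hence Hoeffding's inequality gives $|Q|\le4\Delta^{-1/2}$ on all triples of sign vectors, except with probability $2\cdot8^N\mathrm e^{-4N}$. This bound extends to vectors in $[-1,1]^N$ by multilinearity. Fix an outcome with all these properties and with a functional $\mathcal E_0$ as in Lemma 2.1.

*Step 2: a bound on real vectors.* Put $u(z):=\frac1N\sum_i z_i^2$ and $B(z,v):=u(z)u(v)+\operatorname{av}z_i^2v_j^2$, so that $B(z,v)=B(v,z)$. We claim that

$$|Q(z,v,v)|\le\tfrac1{36}\sqrt{u(v)B(z,v)}\qquad(z,v\in\mathbb R^N).\tag{2.2}$$

By homogeneity, assume $u(z)=u(v)=1$, so that $B\ge1$. Call a triple *large* if it contains an index $i$ with $\max\{|z_i|,|v_i|\}>T$. There are at most $2N/T^2$ such indices, so the large triples form a fraction at most $120/T^2$. Setting these coordinates to zero shows that the other triples contribute at most $4T^3\Delta^{-1/2}\le\sqrt\eta$ in absolute value.

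Write $|v_jv_l|$ as a maximum times a minimum. By Cauchy–Schwarz, the large triples contribute at most

$$\sqrt{2B}\,\big(\operatorname{av}\mathbf 1_{\rm large}\min\{v_j^2,v_l^2\}\big)^{1/2}.$$

For $t\ge30/\eta$, property (2.1) applies to $A_t:=\{i\mid v_i^2>t\}$. Integrating over level sets gives

$$\operatorname{av}\mathbf 1_{\rm large}\min\{v_j^2,v_l^2\}\le\frac{30}\eta\cdot\frac{120}{T^2}+\int_0^\infty\frac{2\eta|A_t|}N\,dt=3\eta.$$

Thus $|Q(z,v,v)|\le4\sqrt{\eta B}$, which is (2.2).

*Step 3: the form.* Write $x=(z_0,z/\sqrt N)$, so that $\|x\|^2=z_0^2+u(z)$. Set

$$p_0:=\|x\|^4+\operatorname{av}(z_i^2+z_j^2)^2,\qquad p:=p_0-24z_0Q(z,z,z).$$

For a positive semidefinite quadratic form $U$, the second derivative of $U^2$ at $x$ in direction $w$ lies between $4U(x)U(w)$ and $12U(x)U(w)$. In the direction $w=(v_0,v/\sqrt N)$ we therefore have

$$\partial_w^2p_0\ge4\big(z_0^2u(v)+v_0^2u(z)+B(z,v)\big).$$

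The second derivative of $24z_0Q(z,z,z)$ is $144\big(z_0Q(z,v,v)+v_0Q(v,z,z)\big)$. By (2.2) and the arithmetic–geometric mean inequality, its absolute value is at most the right-hand side above. Hence $0\preceq\nabla^2p\preceq2\nabla^2p_0$, and $p$ is convex.

We have $\operatorname{av}v_i^2\le20u(v)$, and the mean of $z_i^2$ over $x=e_1,\dots,e_n$ is at most $1$. So the mean of $\partial_w^2p$ over these points is at most $24(1+2\cdot40)\|w\|^2$. This gives (b).

For (a), average the identity

$$(z_i^2+z_j^2)^2-24a_ez_0z_iz_jz_l+36z_0^2z_l^2=(z_i^2-z_j^2)^2+(2z_iz_j-6a_ez_0z_l)^2.$$

Since $20u(z)-\operatorname{av}z_l^2$ and $\|x\|^4-4z_0^2u(z)$ are SOS, so is $p+180\|x\|^4$.

*Step 4: the functional.* Let $\Xi$ consist of the points with $(z_0,z)=(1,\zeta)/\sqrt2$, and identify such a point with $\zeta\in\{\pm1\}^N$. On $\Xi$ we have $p=2-6Q(\zeta,\zeta,\zeta)$. Choose $c_0$ so that $c_0n\le\min\{c(\Delta),1/240\}N$.

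Let $\zeta^J$ be $\zeta$ with the signs in $J$ reversed. Define $\mathcal E[g]$ as the average of $\mathcal E_0[g(\zeta^J)]$ over all $J$ with $|J|\le c_0n$. Fourier expansion gives (c).

Now let $\deg g\le c_0n$. Each such $J$ meets at most a quarter of the triples, so

$$\mathcal E_0\big[Q(\zeta^J,\zeta^J,\zeta^J)g(\zeta^J)^2\big]\ge\tfrac12\mathcal E_0\big[g(\zeta^J)^2\big].$$

This proves the second inequality of (d). For an arbitrary index set $J'$, Möbius inversion and the degree bound give

$$g(\zeta^{J'})=\sum_{J\subset I\subset J',\ |I|\le c_0n}(-1)^{|I\setminus J|}g(\zeta^J).$$

The sum has at most $3^N$ terms, each satisfying $\mathcal E_0[g(\zeta^J)^2]\le2^N\mathcal E[g^2]$. The triangle inequality for the seminorm defined by $\mathcal E_0$ yields $\mathcal E_0[g(\zeta^{J'})^2]\le18^N\mathcal E[g^2]$. Finally, $\sum_{J'}g(\zeta^{J'})^2$ is the constant $\sum_{\xi\in\Xi}g(\xi)^2$. Summing over $J'$ proves the first inequality of (d). $\square$

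The functional $\mathcal E$ controls certificates only up to degree proportional to $n$. The next lemma extends its reach by shrinking $\Xi$. The use of polynomial growth inequalities to obtain degree bounds follows Stengle [17] and Baldi and Slot [1].

**Lemma 2.3** (*Positivity at Small Radii*). *There is an absolute constant $c_1\in(0,1)$ such that the following holds for every $D\in\mathbb N$ and all $n\ge n_0(D)$. If $P\in\mathbf Q_k(R^2-\|x\|^2)$, $\deg P\le D$ and $0<\rho\le c_1R\min\{1,n/k\}$, then*

$$\int_{-1}^1\mathcal E[P(t\rho\xi)]\,dt\ge0.$$

**Proof.** Rescale so that $R=1$. Put $\Lambda:=400^{1/c_0}$ and $c_1:=1/(16\Lambda)$. Write $P=\sum_i g_i^2+(1-\|x\|^2)\sum_i h_i^2$ within the degree bound, and let

$$V:=\max\{P(t\rho\xi)\mid |t|\le1,\ \xi\in\Xi\}.$$

Fix $\xi$, and let $\phi(z)$ be the vector of all $g_i(z\xi)$ and $h_i(z\xi)$. Since $0\le P(z\xi)\le V$ on $[-\rho,\rho]$ and $\deg P\le D$,

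$$\|\phi(z)\|^2\le\tfrac43P(z\xi)\le C_DV\max\{1,|z|/\rho\}^D\qquad(-\tfrac12\le z\le\tfrac12).$$

We use Bernstein's growth inequality in this form: a vector polynomial of degree $M$ with norm at most $1$ on $[-\frac12,\frac12]$ has norm at most $\mathrm e^{2M|z|}$ at every $z\in\mathbb C$.

Choose an odd integer $q$ between $1/(48\Lambda\rho)$ and $1/(16\Lambda\rho)$. Let $J(z):=T_q(2z)/(2qz)$, where $T_q$ is the Chebyshev polynomial. Then $|J(0)|=1$, and $|J(z)|\le\min\{1,1/(2q|z|)\}$ on $[-\frac12,\frac12]$. Hence $|J|\le\mathrm e$ on the disc $|z|\le1/(2q)$. Cauchy's estimates then give $|J|\ge1-\mathrm e/7>\frac12$ on the disc $|z|\le1/(16q)$, which contains the disc $|z|\le\Lambda\rho$.

On $[-\frac12,\frac12]$ we have $\|J^D\phi\|^2\le C_DV$. The growth inequality for $J^D\phi$ therefore gives

$$\|\phi(z)\|^2\le C_DV\mathrm e^{4(k+Dq)\Lambda\rho}\le C_DV\mathrm e^n\qquad(z\in\mathbb C,\ |z|\le\Lambda\rho).$$

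Form $\widehat P$ by deleting from every $g_i$ and $h_i$ the terms of degree above $c_0n$. Cauchy's estimates for the deleted Taylor coefficients of $\phi$ show that

$$|P(z\xi)-\widehat P(z\xi)|\le C_DV\mathrm e^n\Lambda^{-c_0n}=C_DV(\mathrm e/400)^n\qquad(-\rho\le z\le\rho).$$

For each such $z$, the function $\xi\mapsto\widehat P(z\xi)$ on $\Xi$ is a sum of squares of polynomials of degree at most $c_0n$. By Lemma 2.2(c) and (d),

$$\mathcal E[P(z\xi)]\ge36^{-n}\max_{\xi\in\Xi}P(z\xi)-C_DV(2\mathrm e/400)^n.$$

Equivalence of norms on univariate polynomials of degree at most $D$ gives $\int_{-1}^1\max_\xi P(t\rho\xi)\,dt\ge V/C_D$. As $2\mathrm e/400<1/36$, the assertion follows for large $n$. $\square$

## 3. Stalling of relaxations with multipliers of bounded degree

**Condition number.** Suppose that $\tau>\min_{\mathbb R^n}f$, and let $X$ be uniformly distributed on the convex body $S:=\{f\le\tau\}$. Let $\bar x$ solve (P). Let $\bar\lambda\in K^*$ be a Karush–Kuhn–Tucker multiplier, so that $L:=f+\langle\bar\lambda,G\rangle$ satisfies $L(\bar x)=f^*$ and $\nabla L(\bar x)=0$. For $\kappa\ge1$, we say that (P) has *condition number at most $\kappa$* if such a pair exists with

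$$\mathbb E\,\nabla^2L(X)\preceq\kappa\,\nabla^2L(\bar x).\tag{3.1}$$

Like (P$_k$), this notion is invariant under affine changes of variables. Inequality (3.1) holds for some $\kappa$ whenever $\nabla^2L(\bar x)\succ0$.

**Theorem 3.1** (*Prescribed Values of the Relaxations*). *Let $r\ge1$ and $0<\epsilon<1$. There is $c=c(r,\epsilon)>0$ with the following property. For all $0\le v_0\le\dots\le v_r=1$, $n\ge n_0(r)$ and $\kappa\ge c^{-2}$, there are convex polynomials $G_0,\dots,G_r$ of degree at most four on $\mathbb R^n\times\mathbb R$ such that the program*

$$\min\{\|x\|^2+y^2\mid G_j(x,y)\le0,\ j=0,\dots,r\}\tag{3.2}$$

*is strictly feasible and has optimal value $1$. For every $\tau\in[1,4]$, its condition number is at most $\kappa$, and*

$$v_s\le f^*_{s,k}\le v_s+\epsilon\qquad\text{for }0\le s\le r\text{ and }\max\{4,2s+2\}\le k\le cn\sqrt\kappa.$$

**Proof.** Write $u:=\|x\|^2$, $f:=u+y^2$, $w_j:=\sqrt{v_j}$ and $\gamma:=C_0+2$. For a number $b=b(r,\epsilon)\ge2$ fixed below, put

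$$\alpha_j:=\kappa b^{2(j-r)},\qquad c:=c_1b^{-r-1}\sqrt{\epsilon/2}.$$

With $p$ from Lemma 2.2, define

$$G_0:=w_0-y+\gamma\alpha_0u,\qquad G_j:=w_j-y+\gamma\alpha_ju+\alpha_j\alpha_{j-1}p(x)\quad(1\le j\le r).$$

*Step 1: regularity.* Convex quartic forms are nonnegative, so $G_r\le0$ forces $y\ge1$. Thus $(0,1)$ is the optimal solution, and $(0,2)$ is strictly feasible.

Take $L=f+2G_r$. Its Hessian at $(0,1)$ is $\operatorname{diag}((2+4\gamma\alpha_r)I,2)$. The ball $S$ has covariance $\frac\tau{n+3}I$. By Lemma 2.2(b), the mean Hessian exceeds the Hessian at $(0,1)$ by at most $8C_0\alpha_r\alpha_{r-1}I$, in the first block only. So the condition number is at most $1+2\alpha_{r-1}\le\kappa$.

*Step 2: the lower estimate.* Put $\pi_s:=1$ and $\pi_{j-1}:=\alpha_ju\pi_j$ for $j=s,\dots,0$. Each $\pi_j$ is SOS of degree $2(s-j)$. Expanding gives

$$\begin{aligned}y-w_s+\sum_{j=0}^s\pi_jG_j={}&\sum_{j=0}^{s-1}\pi_j(w_j+2-y)+\sum_{j=1}^s\alpha_j\alpha_{j-1}\pi_j(p+C_0u^2)\\&+\Big(\gamma\sum_{j=-1}^{s-1}\pi_j-2\sum_{j=0}^{s-1}\pi_j-C_0\sum_{j=-1}^{s-2}\pi_j\Big).\end{aligned}$$

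The last bracket is SOS by the choice of $\gamma$, and the second sum is SOS by Lemma 2.2(a). Moreover,

$$4(2-y)=(\tau-f)+(4-\tau)+u+(y-2)^2.$$

Hence the left-hand side of the expansion lies in $\mathbf M_{2s+2}$. Multiplying it by $2w_s$ and adding $u+(y-w_s)^2$, we obtain

$$f+\sum_{j=0}^s2w_s\pi_jG_j-v_s\in\mathbf M_{2s+2}.\tag{3.3}$$

Thus $f^*_{s,k}\ge v_s$.

*Step 3: a test functional.* Since $f^*_{s,k}\le1$, we may assume that $v_s+\epsilon<1$. Put $y_0:=\sqrt{v_s+\epsilon/2}$. Then $y_0-w_s\ge\epsilon/4$ and $\tau-y_0^2\ge\epsilon/2$. Define

$$\rho_l:=\frac{b^{\,l-s-1}}{\sqrt{\alpha_0}},\qquad\mathcal L(P):=\sum_{l=0}^{s+2}b^{-l^2}\int_{-1}^1\mathcal E[P(t\rho_l\xi,y_0)]\,dt.$$

By the assumptions on $\kappa$ and $k$, the largest radius satisfies

$$\rho_{s+2}=b^{r+1}/\sqrt\kappa\le c_1\sqrt{\epsilon/2}\,\min\{1,n/k\}.$$

If $P\in\mathbf M_k$, then $P(\cdot,y_0)\in\mathbf Q_k(\epsilon/2-u)$. So Lemma 2.3 gives

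$$\mathcal L(P)\ge0\quad\text{for all }P\in\mathbf M_k\text{ with }\deg P\le2r+4.\tag{3.4}$$

Let $\lambda$ be SOS of degree at most $2s$. We may assume $r\le c_0n$. Then $t\mapsto\mathcal E[\lambda(t\xi,y_0)]$ is a nonnegative polynomial, so it equals $\psi_1^2+\psi_2^2$ with $\deg\psi_1,\deg\psi_2\le s$. Let $\beta_i$ be the sum of the squares of the coefficients of $t^i$ in $\psi_1$ and $\psi_2$.

Put $\mu_i:=\rho_0^{2i}b^{i^2}$. For $0\le i\le s+2$,

$$\sum_{l=0}^{s+2}b^{-l^2}\rho_l^{2i}=\mu_i\sum_{l=0}^{s+2}b^{-(l-i)^2}\in[\mu_i,3\mu_i].$$

On polynomials $\psi$ of degree at most $r$, the integrals $\int_{-1}^1t^{2q}\psi^2\,dt$, $q=0,1,2$, are comparable to the sum of the squared coefficients. Hence there is $\theta=\theta(r)\ge1$, independent of $b$, such that

$$\theta^{-1}\sum_{i=0}^s\beta_i\mu_{i+q}\le\mathcal L(\lambda u^q)\le\theta\sum_{i=0}^s\beta_i\mu_{i+q}\qquad(q=0,1,2).\tag{3.5}$$

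Lemma 2.2(d) also gives $\mathcal L(\lambda p)\le-\mathcal L(\lambda u^2)$.

*Step 4: the upper estimate.* Fix $b:=4\theta^2(\gamma+1)/\epsilon$. With $d:=2(i+j-s)-1$, we have

$$\alpha_j\mu_{i+1}=b^d\mu_i,\qquad\text{and, for }j\ge1,\qquad\alpha_j\alpha_{j-1}\mu_{i+2}=b^{2d}\mu_i.$$

Estimate the terms of $\mathcal L(\lambda G_j)$ by (3.5), and collect the coefficient of $\beta_i\mu_i$.

- If $i+j\le s$, then $d\le-1$ and $w_j-y_0\le-\epsilon/4$. The coefficient is at most $-\epsilon/(4\theta)+\theta\gamma/b\le0$.
- If $i+j>s$, then $d\ge1$. Also $j\ge1$, because $i\le s$, so $G_j$ has a quartic term. The coefficient is at most $\theta+\theta\gamma b^d-b^{2d}/\theta\le0$.

Thus $\mathcal L(\lambda G_j)\le0$ for every $j$. If $t$ is feasible in the definition of $f^*_{s,k}$, then (3.4) yields

$$t\,\mathcal L(1)\le\mathcal L(f)\le(y_0^2+\rho_{s+2}^2)\,\mathcal L(1)\le(v_s+\epsilon)\,\mathcal L(1).$$

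Since $\mathcal L(1)>0$, the proof is complete. $\square$

**Corollary 3.2** (*Separation of Consecutive Multiplier Degrees*). *For $r,\epsilon,n,\kappa,\tau$ as in Theorem 3.1, the program (3.2) can be chosen to satisfy linear independence and strict complementarity at its solution, with*

$$f^*_{r,2r+2}=f^*=1\qquad\text{and}\qquad f^*_{r-1,k}\le\epsilon\quad(4\le k\le cn\sqrt\kappa).$$

**Proof.** Take $v_0=\dots=v_{r-1}=0$, and note that $f^*_{r-1,k}$ is nondecreasing in $k$. Only $G_r$ is active at $(0,1)$. Its gradient is nonzero and its multiplier is $2$. $\square$

For $r=1$, every term of (3.3) has degree at most four. The hierarchy of [12] is then exact with Gram matrices of at most $\binom{n+3}2$ rows. In contrast, (P$_k$) improves the trivial bound $f\ge0$ by at most $\epsilon$ until its Gram matrix has at least $(c\sqrt\kappa/2)^n$ rows. This is so even for the best admissible choice $\tau=f^*$.

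The same bound on $f_k^*$ holds over every pointed closed convex cone $K$ of dimension at least two, including the semidefinite and $p$th-order cones of [5]. Indeed, let $k_0,k_1$ generate a two-dimensional linear section of $K$, and take $G=G_0k_0+G_1k_1$. The feasible set is unchanged, and $\langle\lambda,G\rangle$ is a nonnegative combination of $G_0$ and $G_1$ for each $\lambda\in K^*$.

In (3.2), the constraints $G_0,\dots,G_{r-1}$ are redundant. An exponential separation in size also occurs without redundant constraints.

**Theorem 3.3** (*A Single Constraint*). *Let $s\ge0$, $0<\epsilon<1$ and $\tau=3C_0$. There is $l=l(s,\epsilon)$ such that, for all large $n$, some strictly feasible program $\min\{\|x\|^2+y^2\mid G(x,y)\le0\}$ with one convex quartic constraint satisfies*

$$f^*_{2l,4l+4}=f^*=1\qquad\text{and}\qquad f^*_{s,k}\le\epsilon\quad(4\le k\le2c_0n).$$

**Proof.** We use a multiplier of the kind employed in [10]. For $2l\ge3\tau$ and $u=\|x\|^2$, put

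$$\chi(u):=(1-u/\tau)^{2l},\qquad A:=\frac1{2\chi(1)},\qquad G:=1-y+A(u+p/C_0).$$

Again $(0,1)$ is optimal and $(0,2)$ is strictly feasible. We have

$$f-1+2\chi G=(y-\chi)^2+\frac{2A\chi}{C_0}(p+C_0u^2)+g(u),$$

where

$$g=u-(1-\chi)^2+2A\chi u(1-u)=\chi(2-\chi)+(1-u)\Big(\frac{u\chi(u)}{\chi(1)}-1\Big).$$

Let $a:=\tau/(2l)\le1/3$. On $[0,a^2]$ the first expression for $g$ is nonnegative, since $0\le1-\chi\le u/a$. The function $u\chi(u)$ is unimodal on $[0,\tau]$, with its maximum before $1$, and

$$a^2\chi(a^2)\ge a^2(1-a)\ge\mathrm e^{-1/a}\ge\chi(1).$$

So the second expression is nonnegative on $[a^2,\tau]$. The Markov–Lukács theorem writes $g=\sigma_0(u)+u(\tau-u)\sigma_1(u)$ with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2l+2$ in $u$. As $\tau-u=(\tau-f)+y^2$, we obtain $f^*_{2l,4l+4}=1$.

Now let $t$ be uniform on $[\sqrt{2C_0},\sqrt{3C_0}]$, and define

$$\mathcal L(P):=(1-\epsilon/\tau)P(0,0)+(\epsilon/\tau)\,\mathbb E_t\,\mathcal E[P(t\xi,0)].$$

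Then $\mathcal L(1)=1$, $\mathcal L(f)\le\epsilon$, and $\mathcal L\ge0$ on $\mathbf M_k$ for $k\le2c_0n$.

For an SOS polynomial $\lambda$ of degree at most $2s$, the polynomial $\psi(t):=\mathcal E[\lambda(t\xi,0)]$ is nonnegative, so $\psi(0)\le C_s\mathbb E_t\psi(t)$. Since $t^2-t^4/C_0\le-1$ on the range of $t$, Lemma 2.2(d) gives

$$\mathcal L(\lambda G)\le\big(C_s+(\epsilon/\tau)(1-A)\big)\,\mathbb E_t\psi(t).$$

This is nonpositive when $l$ is large in terms of $s$ and $\epsilon$. Hence $f^*_{s,k}\le\epsilon$. $\square$

## 4. Order of finite convergence of conic linear programming relaxations

We now show that the range of orders in Theorem 3.1 is optimal up to a constant factor. As in Helton and Nie [9], we certify a convex polynomial through its Hessian. The first lemma adapts the kernel method of Fang and Fawzi [7]. Its error term involves the mean of the matrix rather than its maximum, which is what (3.1) controls.

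An *SOS matrix* is a matrix polynomial of the form $D^{\mathsf T}D$.

**Lemma 4.1** (*Certificates for Quadratic Matrix Polynomials*). *Let $A(x)=A_0+A_1(x)+A_2(x)\succeq0$ for all $x\in\mathbb R^\nu$, with $A_i$ homogeneous of degree $i$. For $0<\delta\le1$ and $1+\delta\le\vartheta\le2$, put*

$$\bar A:=\frac1\nu\sum_{i=1}^\nu A_2(e_i),\qquad A^{[\varrho]}:=A_0+A_1+\vartheta A_2+\delta\varrho\bar A.$$

*There is $N\le C\nu/\sqrt\delta$ such that $\|x\|^{2N}A^{[\|x\|^2]}$ is an SOS matrix. Moreover, for each $R>0$, we have $A^{[R^2]}=S_0+(R^2-\|x\|^2)S_1$ with SOS matrices $S_0,S_1$, both terms having degree at most $2N+2$.*

**Proof.** Add a variable $x_0$ on which $A$ does not depend, and write $\hat x=(x_0,x)$. Integrals below use the uniform probability measure on the unit sphere of $\mathbb R^{\nu+1}$, and $\omega$ is a unit vector.

Among polynomials $\phi$ of degree at most $N$ with $\int\phi(\langle\omega,y\rangle)^2dy=1$, maximize

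$$\ell_1:=\int\langle\omega,y\rangle\,\phi(\langle\omega,y\rangle)^2dy.$$

As in [7], $1-\ell_1\le C\nu^2/N^2$. Indeed, $\ell_1$ is the top eigenvalue of the Jacobi matrix of the Gegenbauer polynomials with parameter $g=(\nu-1)/2$. For $j\ge2$, its off-diagonal entries are $\frac12\big(1-\frac{g(g-1)}{(j+g)(j+g-1)}\big)^{1/2}$. Comparing the block $N/2\le j\le N$ with the adjacency matrix of a path gives the bound.

Choose $N\le C\nu/\sqrt\delta$ so that $1-\ell_1\le\delta/12$. Under the density $\phi^2$, symmetry gives

$$\mathbb E\,y=\ell_1\omega,\qquad\mathbb E\,yy^{\mathsf T}=\ell_2\,\omega\omega^{\mathsf T}+\frac{1-\ell_2}{\nu+1}I,$$

where $1-\ell_2=\frac{\nu+1}\nu\mathbb E(1-\langle\omega,y\rangle^2)\in[0,\delta/3]$.

Let $A':=A_0+A_1+(\vartheta\ell_1^2/\ell_2)A_2$. Since $A_2\succeq0$ and $\vartheta\ell_1^2\ge1$, we have $A'\succeq0$. For $t=\pm\|\hat x\|\ne0$,

$$\int t^{2N}\phi(\langle\hat x,y\rangle/t)^2A'(ty/\ell_1)\,dy=\|\hat x\|^{2N}\big(A_0+A_1+\vartheta A_2+\delta'\|\hat x\|^2\bar A\big),$$

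with $0\le\delta'\le\vartheta(1-\ell_2)/\ell_2\le\delta$.

A positive semidefinite matrix polynomial in one variable is an SOS matrix [4]. So each integrand equals $D^{\mathsf T}D$ with $D$ polynomial in $(\hat x,t)$. Reduce $D$ to $D_0+tD_1$ modulo $t^2=\|\hat x\|^2$, and average over the two signs of $t$. This gives $D_0^{\mathsf T}D_0+\|\hat x\|^2D_1^{\mathsf T}D_1$. As $\bar A\succeq0$, it follows that $\|\hat x\|^{2N}A^{[\|\hat x\|^2]}$ is an SOS matrix.

Setting $x_0=0$ proves the first assertion. Averaging over $\pm x_0$ and substituting $x_0^2=R^2-\|x\|^2$ proves the second. $\square$

Let $h=h_2+h_3+h_4$ be convex, with $h_i$ homogeneous of degree $i$, and let $A=\nabla^2h$. Apply Lemma 4.1 to $A(2x/5)$ with $\vartheta=5\beta/4$, and evaluate the quadratic form $\frac5{12}x^{\mathsf T}(\cdot)x$. Euler's identity shows that, for $\beta\in\{\frac9{10},1\}$ and $\delta\le\frac18$, the polynomial

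$$h^{[\varrho]}:=\tfrac56h_2+h_3+\beta h_4+\delta\varrho\,x^{\mathsf T}\bar Ax$$

satisfies

$$\|x\|^{2N}h^{[\|x\|^2]}\text{ is SOS},\qquad h^{[R^2]}\in\mathbf Q_{2N+4}(R^2-\|x\|^2).\tag{4.1}$$

If $A$ depends on only $\nu$ coordinates, the norm and $\bar A$ may be taken in those coordinates.

The module $\mathbf M_k$ has no ball among its generators, so we must produce one of the right size.

**Lemma 4.2** (*A Ball Certificate from the Objective*). *Let $f$ be coercive and convex of degree at most four, and let $\tau>\min f$. Choose coordinates in which the uniform distribution on $S$ has covariance $I/n$. There is an absolute constant $R\ge1$ such that $R^2-\|x-\bar x\|^2\in\mathbf M_{Cn}$ for every $\bar x\in S$.*

**Proof.** Place the origin at a minimizer of $f$, and write

$$F:=\frac{f-\min f}{\tau-\min f}=F_2+F_3+F_4,\qquad\nabla^2F=A=A_0+A_1+A_2.$$

From $A(-x)\succeq0$ we get $A\preceq2(A_0+A_2)$. From $x^{\mathsf T}A(2x/5)x\ge0$ we get $F_4\le5F$. Write $P\in\mathcal M$ to mean $P\in\mathbf M_{Cn}$ for some absolute $C$.

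*Step 1: the covariance.* Since $\{F\le t\}\supset tS$ for $0\le t\le1$, we have $\mu:=\mathbb E(1-F(X))\ge1/(n+1)$. Integration by parts gives

$$\mathbb E[\langle v,X-\mathbb EX\rangle\,\partial_vF(X)]=\mu\|v\|^2,\qquad\mathbb E[(\partial_vF(X))^2]=\mu\,\mathbb E[\partial_v^2F(Z)],$$

where $Z$ has density proportional to $1-F$ on $S$. Cauchy–Schwarz, as in the Cramér–Rao inequality, now yields

$$\|v\|^2\le2\,\mathbb E\,\partial_v^2F(Z)\le8F_2(v)+4\,\mathbb E\,v^{\mathsf T}A_2(Z)v.\tag{4.2}$$

We shall prove that

$$C-20F_2(x)-2x^{\mathsf T}A_2(z)x\in\mathcal M\quad\text{for all }z\in S.\tag{4.3}$$

Averaging over $Z$ and using (4.2) then gives $C-\|x\|^2\in\mathcal M$. In particular $\|\bar x\|^2\le C$, and the parallelogram identity gives the lemma. If $F_4=0$, then $F=F_2$ and (4.3) is immediate. So assume $F_4\ne0$.

*Step 2: a norm adapted to $F_4$.* The zero set $W$ of the convex form $F_4$ is a subspace along which $F_4$ is translation invariant. For $w\in W$ we have $A_2(w)=0$, and then $A(tw)\succeq0$ for all $t$ forces $A_1(w)=0$. Thus $A(x)$ depends only on $x$ modulo $W$.

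In the manner of Lewis [14], choose a basis $e_1,\dots,e_\nu$ of $\mathbb R^n/W$ that minimizes $\sum_{i,j}e_j^{\mathsf T}A_2(e_i)e_j$ among bases of a given volume. A minimizer exists, since all terms are nonnegative and the diagonal terms $12F_4(e_i)$ are coercive. Stationarity shows that the matrix $(e_i^{\mathsf T}\bar Ae_j)$ is scalar. After rescaling the basis,

$$x^{\mathsf T}\bar Ax=|x|^2,$$

where $|x|$ is the Euclidean norm of $x$ modulo $W$ in this basis. The mean of $12F_4$ over the sphere $|x|=1$ is then $3\nu/(\nu+2)\le3$.

Polarization gives

$$(x-z)^{\mathsf T}A_2(x+z)(x-z)=12F_4(x)+12F_4(z)-2x^{\mathsf T}A_2(z)x.$$

If $|z|\le\rho$, then $4\rho^2-|x+z|^2\in\mathbf Q_2(\rho^2-|x|^2)$. So Lemma 4.1, applied to $A_2$ with radius $2\rho$, yields

$$12F_4(x)+12F_4(z)-2x^{\mathsf T}A_2(z)x+4\delta\rho^2|x-z|^2\in\mathbf Q_{Cn/\sqrt\delta}(\rho^2-|x|^2).\tag{4.4}$$

*Step 3: bounding $|x|$.* In (4.4), take $\rho=1$ and $\delta=1/80$, and average over $|z|=\frac12$. This shows that $F_4-\frac1{48}$ agrees on the sphere $|x|=1$ with an SOS polynomial of degree at most $Cn$. Homogenizing as in Lemma 4.1, we find that $|x|^{2N}(F_4-|x|^4/48)$ is SOS for some $N\le Cn$.

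Apply (4.1) to $F$ with $\beta=\frac9{10}$ and $\delta=\frac1{960}$, enlarging $N$ to a common even value. Adding one tenth of the preceding polynomial and $|x|^{2N}F_2/6$ shows that $|x|^{2N}(F-|x|^4/960)$ is SOS.

With $w:=|x|^2/\sqrt{960}$, it follows that

$$w^N(1-w^2)=w^N(1-F)+w^N(F-w^2)\in\mathcal M.$$

The univariate polynomial $2-w-w^N(1-w^2)$ is nonnegative on $\mathbb R$, hence SOS. Therefore $2-w\in\mathcal M$, and so $64-|x|^2\in\mathcal M$.

*Step 4: proof of (4.3).* Use the second part of (4.1) with radius $8$, $\beta=\frac9{10}$ and $\delta=\frac18$. Adding $1-F$ and a multiple of $64-|x|^2$ gives

$$C-20F_2-12F_4\in\mathcal M.$$

Every $z\in S$ has $|z|\le8$ and $F_4(z)\le5$. So (4.4), with $\rho=8$ and $\delta=1$, gives

$$12F_4(x)-2x^{\mathsf T}A_2(z)x+C\in\mathcal M.$$

The sum of these two statements is (4.3). $\square$

**Theorem 4.3** (*Order of Finite Convergence*). *Let $f$ and the components of $G$ in (P) have degree at most four. Suppose that $\tau>\min f$ and that (P) has condition number at most $\kappa$. Then $f_k^*=f^*$, and the supremum in (P$_k$) is attained, for all $k\ge Cn\sqrt\kappa$. The constant $C$ is absolute; in particular, it does not depend on $K$ or $m$.*

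**Proof.** Use the coordinates of Lemma 4.2, translated so that $\bar x=0$. Then $h:=L-f^*=h_2+h_3+h_4$ is convex. Its Hessian $A$ is quadratic and $X$ has covariance $I/n$, so

$$\mathbb EA(X)=A(\mathbb EX)+\bar A\succeq\bar A.$$

By (3.1), $x^{\mathsf T}\bar Ax\le2\kappa h_2(x)$. Take $\beta=1$ and $\delta=1/(12R^2\kappa)$ in (4.1). Then

$$h-h^{[R^2]}=\tfrac16h_2-\delta R^2x^{\mathsf T}\bar Ax$$

is a nonnegative quadratic form, and so $h\in\mathbf Q_{Cn\sqrt\kappa}(R^2-\|x\|^2)$. Substituting the certificate of Lemma 4.2 raises the degree by at most $Cn$. Hence $f+\langle\bar\lambda,G\rangle-f^*\in\mathbf M_{Cn\sqrt\kappa}$. Evaluating any certificate at $\bar x$ shows that $f_k^*\le f^*$. $\square$

**Corollary 4.4** (*Sharp Worst-Case Order*). *For all sufficiently large $n$ and $\kappa$, the least order at which (P$_k$) is exact for every $n$-variable program in Theorem 4.3 lies between two absolute positive multiples of $n\sqrt\kappa$. For $K=\mathbb R^m_+$ and each fixed $s$, the same holds for multipliers of degree at most $2s$, with constants and thresholds depending on $s$. It remains true among programs for which multipliers of degree $2s+2$ are exact at order $2s+4$.*

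**Proof.** The upper bounds follow from Theorem 4.3 and $f_k^*\le f^*_{s,k}\le f^*$. The lower bounds follow from Corollary 3.2 with $r=s+1$, $\epsilon=\frac12$ and $n-1$ in place of $n$. $\square$
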